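# The exact range of false discovery approximation for factor-adjusted robust tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The FarmTest procedure replaces the unknown number of false discoveries by its nominal mean. Its authors justified this step at fixed thresholds, when the idiosyncratic correlations are at most $\kappa_0<1$ in absolute value and have absolute average $O(p^{-\kappa_1})$. Sparse signals call instead for thresholds $\sqrt{2\beta\log p}$ with $0<\beta<1$. We determine how far the result extends for the oracle factor-adjusted statistics, under bounded fourth moments and $\log p=o(n^{1/5})$. The approximation has vanishing relative error when $\beta<\kappa_1/\kappa_0$. When $\beta>\kappa_1/\kappa_0$, we construct a Gaussian example with sparse signals in which no estimator of the false discovery proportion (FDP) is consistent, even if the factors and the covariance matrix are known. For these statistics, the exponent $(1-r)/(1+r)$ in a standard weak dependence condition thus improves to $1-r$, and no further. Beyond the boundary, the approximation can only err on the conservative side. The oracle procedure therefore controls the FDP in probability whenever the number of strong signals is at least a positive power of $p$. A byproduct is a comparison inequality for fractional trace moments that does not require normality.

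## 1 Introduction

Large-scale tests often involve measurements that are both correlated and heavy-tailed. The FarmTest procedure of Fan, Ke, Sun and Zhou (2019) handles the tails by Huber estimation and the strongest correlations by subtracting latent factors. It then applies the rule of Benjamini and Hochberg (1995). This last step relies on the approximation
$$V(z)\approx 2p_0\Phi(-z),\tag{1}$$
where $V(z)$ is the number of false discoveries at threshold $z$ and $p_0$ is the number of true nulls among $p$ hypotheses.

Theorem 1 of Fan et al. (2019) establishes (1) at fixed $z$ when the correlations left after factor adjustment satisfy
$$\max_{j\ne k}|r_{\varepsilon,jk}|\le\kappa_0<1,\qquad p^{-2}\sum_{j,k}|r_{\varepsilon,jk}|=O(p^{-\kappa_1}).\tag{2}$$
The values of $\kappa_0$ and $\kappa_1$ do not enter that conclusion. With sparse signals, however, the FDP at a fixed threshold tends to one. If there are $p^{1-\beta}$ strong signals, the relevant threshold is near $\sqrt{2\beta\log p}$. We ask for which $\beta$ condition (2) still supports (1).

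The closest results concern correlation matrices with sparse rows. Liu and Shao (2014) assume that correlations are at most $r$ and that each row has $O(p^\rho)$ non-negligible entries. For Student's statistics with $\log p=O(n^\zeta)$, $\zeta<3/23$, they prove asymptotically exact false discovery rate control when $\rho<(1-r)/(1+r)$, and they ask what happens under stronger correlation. This exponent comes from a second moment calculation of the kind used by Berman (1964). Zhou, Bose, Fan and Liu (2018) obtain FDP convergence for adaptive Huber statistics with observed factors and a sparse error covariance.

More is known for particular Gaussian structures. Delattre and Roquain (2011) and Kluger and Owen (2021) derive FDP limit theorems under equicorrelation and factor models. Heiny, Jiang, Pham and Qi (2026) use truncation to study the maximum of a sparsely equicorrelated field. Shang and Guo (2026) bound the false discovery rate by a multiple of its nominal level when correlations decay with distance. Some restriction is needed, since the Benjamini–Hochberg rule can exceed its level under general Gaussian dependence (Dobriban, 2026; Lei, 2026).

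In this paper we locate the boundary over the whole class (2). We study the oracle statistics, assuming bounded fourth moments, sub-Gaussian factors and $\log p=o(n^{1/5})$. For $\beta<1$ we prove three results.

1. If $\beta<\kappa_1/\kappa_0$, then (1) holds with vanishing relative error.
2. If $\beta>\kappa_1/\kappa_0$, then (1) can be wrong by a power of $p$, and no other estimator of the FDP is consistent over the class.
3. For every $\beta<1$, the right side of (1) is an asymptotic upper bound for $V(z)$, uniformly in the threshold.

The first result includes cases in which the variance of $V(z)/\mathbb EV(z)$ diverges polynomially. The third needs no condition on the eigenvalues or on the signs of the correlations.

Several ingredients have antecedents. Our example is a two-level random energy model (Derrida, 1985). Passing a second moment barrier by fractional moments and comparison is the strategy of Kahane (1985) for multiplicative chaos. Here we apply it to a matrix functional, which removes the need for any block structure. We also use Lindeberg replacement (see Chatterjee, 2006), size biasing (Goldstein and Rinott, 1996), and the spectral splitting of Fan, Han and Gu (2012) and Azriel and Schwartzman (2015).

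Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

**Notation.** We write $L=\log p$ and $\bar\Phi(z)=\Phi(-z)$, and $\Phi'$ is the standard normal density. Limits are taken as $n,p\to\infty$. Positive constants $c,C$ do not depend on $(n,p)$ and may change between occurrences. The symbol $\circ$ denotes the entrywise product.

## 2 The oracle procedure

### 2.1 Problem setup

We observe independent and identically distributed vectors
$$\mathbf X_i=\boldsymbol\mu+\mathbf B\mathbf f_i+\boldsymbol\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
and test $H_{0j}:\mu_j=0$ for $j=1,\dots,p$. Let $\mathbf b_j^{\mathrm T}$ be the rows of $\mathbf B$. Write $\sigma_{jj}=\mathrm{var}(X_{ij})$, $\sigma_{\varepsilon,jj}=\mathrm{var}(\varepsilon_{ij})$ and $r_{\varepsilon,jk}=\mathrm{corr}(\varepsilon_{ij},\varepsilon_{ik})$. The set of true nulls is $\mathcal H_0$, and $p_0=|\mathcal H_0|$.

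### 2.2 Statistics and threshold

Let $\psi_\tau(u)=\mathrm{sgn}(u)\min(|u|,\tau)$. The Huber estimator $\hat\mu_j$ solves $\sum_i\psi_{\tau_j}(X_{ij}-\hat\mu_j)=0$, where $\tau_j=a_j\omega$ and $\omega=\sqrt{n/\log(np)}$. The oracle statistics of Fan et al. (2019) are
$$T_j^\circ=\sqrt{n/\sigma_{\varepsilon,jj}}\,(\hat\mu_j-\mathbf b_j^{\mathrm T}\bar{\mathbf f}).$$
Define
$$R(z)=\sum_{j=1}^pI(|T_j^\circ|\ge z),\qquad V(z)=\sum_{j\in\mathcal H_0}I(|T_j^\circ|\ge z),\qquad \mathrm{FDP}(z)=\frac{V(z)}{R(z)\vee1}.$$
At a fixed level $\alpha\in(0,1)$, the procedure rejects $H_{0j}$ when $|T_j^\circ|\ge z_\alpha$, where
$$z_\alpha=\inf\{z\ge0:2p\bar\Phi(z)\le\alpha R(z)\}.$$

## 3 Theoretical properties

### 3.1 The range of valid approximation

**Assumption 1.**

(i) $p\to\infty$, $\log p=o(n^{1/5})$ and $p_0\ge cp$.

(ii) The factor $\mathbf f_i$ is independent of $\boldsymbol\varepsilon_i$ and has mean zero, identity covariance and bounded sub-Gaussian norm.

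(iii) $\mathbb E\varepsilon_{ij}=0$, $\sigma_{\varepsilon,jj}\ge c$ and $\mathbb E\varepsilon_{ij}^4\le C$.

(iv) $\sigma_{jj}^{1/2}\le a_j\le C$.

**Assumption 2.** There are constants $\kappa_0\in(0,1)$ and $\kappa_1\in(0,1]$, and a sequence $\delta_p=o(L^{-2})$, such that
$$\max_{j\ne k}|r_{\varepsilon,jk}|\le\kappa_0,\qquad \#\{(j,k):|r_{\varepsilon,jk}|>\delta_p\}\le p^{2-\kappa_1+o(1)}.$$

Compared with Theorem 1 of Fan et al. (2019), Assumption 1 bounds the $a_j$ from above and strengthens $\log p=o(\sqrt n)$. Assumption 2 is weaker than (2), by Markov's inequality with $\delta_p=L^{-3}$. It also contains the row-sparse matrices of Liu and Shao (2014), with $\kappa_0=r$ and $\kappa_1=1-\rho$. Only correlations are restricted, so uncorrelated coordinates may be dependent.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $z_p\ge0$ satisfy $p\bar\Phi(z_p)\to\infty$ and $\limsup z_p^2/(2\log p)<\kappa_1/\kappa_0$. Then*
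$$\sup_{0\le z\le z_p}\left|\frac{V(z)}{2p_0\bar\Phi(z)}-1\right|=o_{\mathbb P}(1).$$

**Remark 1.** Consider $p^{\kappa_1}$ independent Gaussian blocks with within-block correlation $\kappa_0$, where $\kappa_1<1$. At $z=\sqrt{2\beta L}$, the within-block pairs contribute $p^{2\beta\kappa_0/(1+\kappa_0)-\kappa_1+o(1)}$ to the relative variance of the exceedance count. Chebyshev's inequality therefore stops at $\beta=\kappa_1(1+\kappa_0)/(2\kappa_0)$. To reach $\beta=1$ it needs $\rho<(1-r)/(1+r)$, whereas Theorem 1 needs $\rho<1-r$.

### 3.2 A lower bound for all estimators

Past the boundary, the failure of (1) cannot be repaired by a better formula.

**Theorem 2.** *Let $0<\kappa_1<\kappa_0<1$, and suppose $z^2/(2\log p)\to\beta\in(\kappa_1/\kappa_0,1)$. There is a sequence of Gaussian error distributions, satisfying (2) and having $O(p^{1-\kappa_1})$ nonzero correlations per row, for which the following hold under Assumption 1.*

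*(a) For some $c>0$, $V(z)/\{2p_0\bar\Phi(z)\}=O_{\mathbb P}(p^{-c})$.*

*(b) We have*
$$\liminf_{n\to\infty}\ \inf_{\hat F}\ \sup_{\|\boldsymbol\mu\|_0\le p^{1-\kappa_1}}\mathbb P_{\boldsymbol\mu}\{|\hat F-\mathrm{FDP}(z)|\ge1/3\}>0.$$
*The infimum is over all estimators, which may use the data, the factors, the loadings and the error distribution.*

The nonzero means in the proof have order $\sqrt{\log p/n}$, so the result does not rest on negligible alternatives. With probability bounded away from zero, one block supplies most of the discoveries, and the data do not reveal whether that block is null.

Together, Theorems 1 and 2 give the boundary for estimating the FDP when $\beta<1$ and there are at most $p^{1-\kappa_1}$ signals. For $\beta<\kappa_1/\kappa_0$, the estimator $2p\bar\Phi(z)/\{R(z)\vee1\}$ is consistent. For $\beta>\kappa_1/\kappa_0$, no estimator is.

### 3.3 Control beyond the boundary

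Although the FDP can no longer be estimated, it can still be bounded.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For every fixed $\beta<1$,*
$$\sup_{0\le z\le\sqrt{2\beta\log p}}\frac{V(z)}{2p_0\bar\Phi(z)}\le1+o_{\mathbb P}(1).$$

The condition $\kappa_0<1$ cannot be dropped. If the coordinates form $N$ independent groups of identical Gaussian variables and $2N\bar\Phi(z)=1$, then under the global null the ratio has a Poisson limit.

We now turn to the data-dependent threshold. Let $s_p$ be the number of strong signals, meaning indices with $|\mu_j|\ge3\sqrt{\sigma_{\varepsilon,jj}\log(p)/n}$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $s_p\ge p^c$ for some $c>0$, then $\mathrm{FDP}(z_\alpha)\le\alpha p_0/p+o_{\mathbb P}(1)$.*

*(b) If $s_p\to\infty$ and $\liminf\log s_p/\log p>1-\kappa_1/\kappa_0$, then $\mathrm{FDP}(z_\alpha)=\alpha p_0/p+o_{\mathbb P}(1)$.*

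*(c) In the example of Theorem 2, if there are $\lfloor p^{1-\beta}\rfloor$ signals and all are strong, then $\mathrm{FDP}(z_\alpha)=o_{\mathbb P}(1)$.*

For row-sparse matrices with $\rho<1-r$, part (b) gives asymptotic exactness whenever $s_p\to\infty$. Part (c) shows that this fails for every $\rho\in(1-r,1)$.

**Remark 2.** Theorems 1 and 3 apply, with the same proofs, to any statistics satisfying $\max_{j\in\mathcal H_0}|T_j-T_j^\circ|=o_{\mathbb P}(L^{-1/2})$. Estimated loadings, factors and variances may be used whenever they achieve this accuracy.

### 3.4 A comparison inequality

The following inequality replaces the variance calculation in Theorem 1. For a $d\times d$ correlation matrix $\mathbf Q$, a number $\theta\in(0,1)$ and weights $\mathbf w\in(0,\infty)^d$, put $\mathbf D_w=\mathrm{diag}(\mathbf w)$ and
$$\Psi(\mathbf w)=\mathrm{tr}(\mathbf D_w^{1/2}\mathbf Q\mathbf D_w^{1/2})^{1+\theta}-\sum_jw_j^{1+\theta}.$$
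This functional is homogeneous of degree $1+\theta$. It measures how much weight lies on clusters of correlated coordinates.

**Proposition 1.** *The function $\Psi$ is nondecreasing in each coordinate, and*
$$\sum_{j\ne k}Q_{jk}^2w_jw_k\le\frac2{\theta(1+\theta)}\Big(\sum_jw_j\Big)^{1-\theta}\Psi(\mathbf w).\tag{3}$$
*Let $\boldsymbol\xi$ be a random vector with $\mathbb E\xi_j=1$ and $C_0^{-1}\le\xi_j\le C_0$. Suppose that $\mathrm{cov}(\xi_j,\xi_k)\le\gamma\le\mathrm{var}(\xi_j)$ for all $j\ne k$. Then*
$$\mathbb E\Psi(\mathbf w\circ\boldsymbol\xi)\le\Big\{1+\frac{\theta(1+\theta)}2\gamma+C\max_j\mathbb E|\xi_j-1|^3\Big\}\Psi(\mathbf w),\tag{4}$$
*where $C$ depends only on $C_0$.*

The leading coefficient in (4) involves the bound on the covariances rather than the variances. This is the source of the factor $\kappa_0$ in the boundary.

## 4 Discussion

Under Assumption 1, the two constants in (2) determine through their ratio the thresholds at which the FDP can be estimated. Control of the FDP, with polynomially many strong signals, holds whatever their values.

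Our results concern the oracle statistics and those covered by Remark 2. We have not shown that the factor model can be estimated to that accuracy under Assumption 2 alone. The estimation theory of Fan et al. (2019) assumes an error covariance of bounded spectral norm. That condition excludes our example: it gives $\kappa_1=1$ in Assumption 2, so Theorem 1 covers all thresholds with $p\bar\Phi(z)\to\infty$. We do not claim that the exponent $1/5$ is optimal. We also leave open estimation at $\beta=\kappa_1/\kappa_0$, and the extension of Theorem 3 to thresholds with $p\bar\Phi(z)=p^{o(1)}$.

# Appendix

## A Proofs of main results

### A.1 Preliminaries

The four lemmas below are proved in Appendix B. The first reduces the statistics to sums of bounded variables.

**Lemma 1.** *Under Assumption 1, there are independent and identically distributed vectors $\mathbf Y_1,\dots,\mathbf Y_n$ with*
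$$\mathbb EY_{ij}=0,\quad \mathbb EY_{ij}^2=1,\quad \mathbb EY_{ij}^4\le C,\quad |Y_{ij}|\le C\sqrt{n/L},\quad |\mathbb EY_{ij}Y_{ik}-r_{\varepsilon,jk}|\le C/\omega,$$
*such that $S_j=n^{-1/2}\sum_iY_{ij}$ satisfies*
$$\max_j\big|T_j^\circ-\sqrt{n/\sigma_{\varepsilon,jj}}\,\mu_j-S_j\big|=o_{\mathbb P}(L^{-1/2}).$$

To treat both tails at once, relabel the $d=2p_0$ variables $\pm S_j$, $j\in\mathcal H_0$, as $S_1,\dots,S_d$. Relabel their summands accordingly, and let $\mathbf R=(r_{jk})$ be their correlation matrix.

Put $\delta=\delta_p+C/\omega=o(L^{-2})$, and write $j\sim k$ if $|r_{jk}|>\delta$. This includes $j=k$. Then $r_{jk}\le\kappa_0+o(1)$ for $j\ne k$, and at most $p^{2-\kappa_1+o(1)}$ pairs satisfy $j\sim k$. Define
$$U(z)=\sum_{j=1}^dI(S_j\ge z),\qquad \nu(z)=d\bar\Phi(z).$$
For some positive $e_n=o(L^{-1/2})$, with probability tending to one,
$$U(z+e_n)\le V(z)\le U(z-e_n)\quad\text{for all }z\ge0.\tag{5}$$
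Since $\nu(z\pm e_n)/\nu(z)\to1$ uniformly on $[0,2\sqrt L]$, it suffices to prove Theorems 1 and 3 for $U/\nu$.

For $0\le\lambda\le2\sqrt L$, the increments $\zeta_{ij}=\lambda Y_{ij}/\sqrt n$ satisfy
$$|\zeta_{ij}|\le C,\qquad n\mathbb E|\zeta_{ij}|^3\le C\lambda^3/\sqrt n=o(1/L).\tag{6}$$
Taylor expansion gives, uniformly,
$$\mathbb Ee^{\lambda S_j}=e^{\lambda^2/2+o(1)},\qquad \mathbb Ee^{\lambda(S_j+S_k)}=e^{\lambda^2(1+r_{jk})+o(1)}.\tag{7}$$

We work with smoothed counts. A positive $C^3$ function $\varphi$ on $\mathbb R$ is a *profile* if $|\varphi^{(k)}|\le C\varphi$ for $k\le3$ and $\varphi(x)\le Ce^{x-|x|/4}$. A $C^3$ function $h$ on $[0,\infty)$ is *regular* if $(1+x)^k|h^{(k)}(x)|\le C$ for $0\le k\le3$.

Given a profile and $z\in[-1,2\sqrt L]$, set $\lambda=z\vee1$ and
$$x_j=\lambda(S_j-z),\quad W_j=\frac{\varphi(x_j)}{\nu(z)},\quad W_j'=\frac{\varphi'(x_j)}{\nu(z)},\quad M=\sum_jW_j,\quad D_j=\sum_{k\sim j}W_k.$$
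For $Z\sim N(0,1)$ and $z\ge1$,
$$\frac{\mathbb E\varphi(z(Z-z))}{\bar\Phi(z)}=\frac{\Phi'(z)}{z\bar\Phi(z)}\int\varphi(x)e^{-x-x^2/(2z^2)}dx\le(1+z^{-2})\int\varphi(x)e^{-x}dx.\tag{8}$$

**Lemma 2.** *Fix a profile $\varphi$ and a regular $h$. Uniformly in $z\in[-1,2\sqrt L]$ and $j$:*

*(a) $\mathbb E\varphi(x_j)=\{1+o(1/L)\}\mathbb E\varphi(\lambda(Z-z))$, and $\mathbb EW_j\le C/d$.*

*(b) $\sum_j\mathbb E\{W_jh(M-D_j)\}=\mathbb EM\,\mathbb Eh(M)+o(1/L)$.*

*(c) $\sum_j\mathbb E\{(S_jW_j/\lambda-W_j')h(M)\}=\mathbb E\{h'(M)\sum_{j,k}r_{jk}W_jW_k'\}+o(1/L)$.*

Split $\sum_jW_jD_j=H+H'$, where
$$H=\sum_{r_{jk}>\kappa_1/8}W_jW_k,\qquad H'=\sum_{j\sim k,\ r_{jk}\le\kappa_1/8}W_jW_k.$$
Because $\varphi(x)\le Ce^x$, we have
$$W_j\le C\sqrt L\,d^{-1}e^{\lambda S_j-\lambda^2/2}.\tag{9}$$
By (7), $\mathbb EW_jW_k\le CLd^{-2}e^{\lambda^2r_{jk}}$. Since $\lambda^2\le4L$, it follows that
$$\mathbb EH'\le p^{-\kappa_1/2+o(1)}.\tag{10}$$

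The last two lemmas are needed only for Theorem 3. Let $z_1=\sqrt{\kappa_1L}$ and $\mathcal I=[z_1/2,2\sqrt L]$. Write $M_0(z)$ for the smoothed count with profile
$$\varphi_0(x)=\frac{e^x}{2\pi\cosh(x/2)}.$$
This profile satisfies $1/2\le\varphi_0'/\varphi_0\le3/2$ and $\int\varphi_0(x)e^{-x}dx=\int\varphi_0'(x)e^{-x}dx=1$.

**Lemma 3.** *We have $\sup_{z\in\mathbb R}U(z)/\nu(z)=O_{\mathbb P}(1)$. Moreover, for each $\eta>0$,*
$$\Xi_\eta:=\int_{\mathcal I}\{M_0(z)-1-\eta\}_+\,z\,dz=O_{\mathbb P}(1).$$

Thus an excess of false discoveries can occupy only a bounded total length on the scale $z^2/2$. The next lemma shows that any excess must extend over a long interval on that scale. Define
$$\Pi_z(a)=e^aU(z+a/z)/\nu(z).$$

**Lemma 4.** *Fix $\eta>0$, $\ell\ge1$ and $\beta<1$. Let $\mathcal Z\subset[z_1,\sqrt{2\beta L}]$ be a deterministic set of $O(L)$ points. With probability tending to one,*
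$$\Pi_z(0)\le\frac{1+\eta}{2\ell}\int_{-\ell}^{\ell}\Pi_z(a)\,da+\eta\quad\text{for all }z\in\mathcal Z.$$

### A.2 Proof of Theorem 1

Since $p\bar\Phi(z_p)\to\infty$, eventually $z_p\le\sqrt{2L}$. Choose $\beta\le2$ with $\limsup z_p^2/(2L)<\beta<\kappa_1/\kappa_0$. Then choose $\kappa\in(\kappa_0,1)$ and $\theta\in(0,1)$ with $(1+\theta)\kappa\beta<\kappa_1$. Fix a bounded profile. All bounds below are uniform in $z\in[-1,\sqrt{2\beta L}]$.

*Step 1: strongly correlated pairs.* Let $\mathbf Q$ be the entrywise power of $\mathbf R$ of order $k_0=\lceil L/\log L\rceil$. It is a correlation matrix by the Schur product theorem. Eventually $\delta^{2k_0}\le p^{-4}$, so $\mathrm{tr}\,\mathbf Q^2\le p^{2-\kappa_1+o(1)}$. By Hölder's inequality,
$$\Psi(\mathbf 1)\le\mathrm{tr}\,\mathbf Q^{1+\theta}\le d^{1-\theta}(\mathrm{tr}\,\mathbf Q^2)^\theta\le p^{1+\theta-\theta\kappa_1+o(1)}.$$

Put $\xi_{ij}=e^{\zeta_{ij}}/\mathbb Ee^{\zeta_{ij}}$. By (6), these variables are bounded above and away from zero, and
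$$\mathrm{cov}(\xi_{ij},\xi_{ik})=\lambda^2r_{jk}/n+O(\lambda^3n^{-3/2}),\qquad \mathbb E|\xi_{ij}-1|^3=O(\lambda^3n^{-3/2}).$$
For large $n$, (4) therefore applies with $\gamma=\kappa\lambda^2/n$. Apply it successively to $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$. By (7) and (9), $W_j\le C\sqrt L\,d^{-1}\prod_i\xi_{ij}$. Monotonicity and homogeneity of $\Psi$ give
$$\mathbb E\Psi(\mathbf W)\le(C\sqrt L/d)^{1+\theta}e^{\theta(1+\theta)\kappa\lambda^2/2+o(1)}\Psi(\mathbf 1)\le p^{\theta\{(1+\theta)\kappa\beta-\kappa_1\}+o(1)}.$$
The last exponent is negative.

Every pair in $H$ has $Q_{jk}^2\ge(\kappa_1/8)^{2k_0}=p^{-o(1)}$. Hence (3) yields
$$H\le\sum_jW_j^2+p^{o(1)}M^{1-\theta}\Psi(\mathbf W).$$
As the profile is bounded, $\sum_j\mathbb EW_j^2\le C/\nu(z)$. Together with (10), this shows that
$$\mathbb E\frac{H+H'}{1+M}\le\frac C{\nu(z)}+o(1/L).\tag{11}$$

*Step 2: concentration of smoothed counts.* Take $h(x)=-1/(1+x)$, for which $h(M)-h(M-D_j)\le D_j/(1+M)$. Lemma 2(b) and (11) give
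$$\mathbb E\frac{(M-\mathbb EM)^2}{(1+M)(1+\mathbb EM)}=\mathrm{cov}\{M,h(M)\}\le\frac C{\nu(z)}+o(1/L).$$
Since $\mathbb EM\le C$, for each $\eta>0$ we obtain
$$\mathbb P(|M-\mathbb EM|>\eta)\le C_\eta/\nu(z)+o(1/L).$$

*Step 3: removing the smoothing.* For $A\ge2$, the functions $\varphi_1(x)=1/(1+e^{-Ax})$ and $\varphi_2(x)=1/\cosh(Ax)$ are bounded profiles. They satisfy $|I(x\ge0)-\varphi_1(x)|\le\varphi_2(x)$. Also $\mathbb E\varphi_2(\lambda(Z-z))\le C\bar\Phi(z)/A$ with an absolute constant $C$, by (8) for $z\ge1$ and directly for $|z|\le1$.

Let $M_1$ and $M_2$ be the corresponding smoothed counts. By Lemma 2(a),
$$|U(z)/\nu(z)-1|\le|M_1-\mathbb EM_1|+|M_2-\mathbb EM_2|+C/A+o(1).$$
Choose a grid from $z_p$ down to $-1$ along which $\nu$ increases by the factor $1+\eta$, with a possibly shorter last step. The grid has $O(L)$ points, and the sum of $1/\nu$ over it tends to zero. Apply Step 2 with a union bound, and use the monotonicity of $U$ between grid points. Since $\eta$ and $A$ are arbitrary,
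$$\sup_{-1\le z\le z_p}|U(z)/\nu(z)-1|=o_{\mathbb P}(1).\tag{12}$$
Applying (12) with $z_p+e_n$ and using (5) completes the proof. ∎

### A.3 Proof of Theorem 2

*The example.* Choose $\kappa_2\in(\kappa_1,\beta\kappa_0)$ so close to $\beta\kappa_0$ that
$$1-\kappa_2>\frac{(\sqrt\beta-\sqrt{\kappa_0\kappa_2})^2}{1-\kappa_0}.\tag{13}$$
This is possible because at $\kappa_2=\beta\kappa_0$ the inequality reduces to $\beta<1$.

Divide the coordinates into $N=\lceil p^{\kappa_2}\rceil$ blocks of size $m$ or $m+1$, where $m=\lfloor p/N\rfloor$. Let the errors be Gaussian with unit variances, correlation $\kappa_0$ within blocks and correlation zero between blocks. The stated correlation conditions hold.

Whatever $\boldsymbol\mu$ is, $\max_{i,j}|X_{ij}-\bar X_j|=O_{\mathbb P}(\sqrt{\log(np)})=o_{\mathbb P}(\omega)$. So with probability tending to one, $\hat\mu_j=\bar X_j$ for all $j$. We may therefore replace $T_j^\circ$ by
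$$Z_j=\sqrt n(\mu_j+\bar\varepsilon_j)=\sqrt n\,\mu_j+\sqrt{\kappa_0}\,g_a+\sqrt{1-\kappa_0}\,g_j',\qquad j\text{ in block }a,$$
where all $g_a$ and $g_j'$ are independent standard normal variables.

*Part (a).* The event $\max_a|g_a|\le\sqrt{2\log N}$ has probability tending to one. For a null coordinate, $g_a$ given $Z_j=y$ has law $N(\sqrt{\kappa_0}y,1-\kappa_0)$. Thus
$$\mathbb E\Big[V(z);\ \max_a|g_a|\le\sqrt{2\log N}\Big]\le2p_0\bar\Phi(z)\,\bar\Phi\Big(\frac{\sqrt{\kappa_0}z-\sqrt{2\log N}}{\sqrt{1-\kappa_0}}\Big).$$
The last factor is $O(p^{-c})$ because $\kappa_2<\beta\kappa_0$. Markov's inequality proves (a).

*Part (b): the prior.* Define $u$ by $N\bar\Phi(u)=1$, so that $u^2\sim2\kappa_2L$ and $N\Phi'(u)\sim u$. Fix $b\in(0,1)$ with $(1-b^2)\kappa_2>\kappa_1$, and set
$$t=(1-b)u,\qquad \frac\pi{1-\pi}=e^{-(1-b^2)u^2/2}.$$
Let the labels $\vartheta_a$ be independent Bernoulli$(\pi)$ variables. Put $\mu_j=\vartheta_at\sqrt{\kappa_0/n}$ throughout block $a$. Since $p\pi=o(p^{1-\kappa_1})$, the sparsity constraint holds with prior probability tending to one.

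Reveal all $\tilde g_a=g_a+t\vartheta_a$ and all $g_j'$ to the statistician. These determine every $Z_j$. The remaining data, namely the factors and the residuals $\boldsymbol\varepsilon_i-\bar{\boldsymbol\varepsilon}$, are independent of these variables and of the labels. The posterior odds of $\vartheta_a=1$ are therefore $e^{t(\tilde g_a-u)}$, and $\tilde g_a$ has density
$$(1-\pi)\Phi'(y)\{1+e^{t(y-u)}\}.$$
This density is at most $2\Phi'(y)$ for $y\le u$. Also,
$$\mathbb P(|\tilde g_a|>u)\le3\bar\Phi(u)+\pi\bar\Phi(bu)=O(1/N).$$

*Part (b): a dominant block.* Given $\tilde g_a=y$, the coordinates of block $a$ are rejected independently with probability $\varrho(y)+\varrho(-y)$, where
$$\varrho(y)=\bar\Phi\{(z-\sqrt{\kappa_0}y)/\sqrt{1-\kappa_0}\}.$$
By (13), $m\varrho(u)\to\infty$. Since $\sqrt{\kappa_0}z/u$ has a limit greater than one, there is $c>0$ such that, for large $n$,
$$(\log\varrho)'(y)\ge\frac{\sqrt{\kappa_0}z-\kappa_0y}{1-\kappa_0}\ge(1+c)u\quad\text{for all }y\le u+1.\tag{14}$$
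Combining (14) with $\Phi'(y)\le\Phi'(u)e^{u(u-y)}$ gives
$$N\int_{-\infty}^u\varrho(y)\Phi'(y)\,dy\le C\varrho(u).\tag{15}$$

For fixed $A>0$, let $\mathcal E$ be the event that one block has $\tilde g_a\in[u+A/u,\,u+(A+1)/u]$ and all other blocks have $|\tilde g|\le u$. The density and tail bounds above give $\liminf\mathbb P(\mathcal E)>0$.

Condition on $\mathcal E$. By (15), the expected number of rejections in the other blocks is at most $C_1m\varrho(u)$, where $C_1\ge1$ does not depend on $A$. That number is thus at most $3C_1m\varrho(u)$ with probability at least $2/3$. By (14) and Chebyshev's inequality, the exceptional block has at least $e^Am\varrho(u)/2$ rejections with probability tending to one.

Take $e^A=30C_1$. With probability bounded away from zero, $\mathcal E$ occurs and the exceptional block supplies at least $5/6$ of all rejections. This event is determined by the revealed variables.

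On this event, the FDP is at least $5/6$ if the block is null and at most $1/6$ otherwise. Each case has posterior probability at least $1/(1+e^{A+1})$, and any estimate errs by at least $1/3$ in one of them. The Bayes error probability is therefore bounded away from zero. Discarding the $o(1)$ prior mass that violates the sparsity constraint proves (b). ∎

### A.4 Proof of Theorem 3

The range $[-1,z_1]$ is covered by (12). Fix $\eta\in(0,1)$, and choose $\ell_0$ with
$$\int_{-\ell_0}^{\ell_0}\varphi_0'(x)e^{-x}dx\ge1-\eta.$$
Let $z\in[z_1,\sqrt{2L}]$ and $x_j=z(S_j-z)$. Uniformly for bounded $b$,
$$M_0(z+b/z)=\{1+o(1)\}\frac{e^b}{\nu(z)}\sum_j\varphi_0\{(1+b/z^2)(x_j-b)\}.$$
Moreover, uniformly in $y\in\mathbb R$,
$$\varphi_0\{(1+b/z^2)y\}\ge\{1-o(1)\}\int_{-\ell_0}^{\ell_0}\varphi_0'(x)I(y\ge x)\,dx.$$
This is trivial for $y<-\ell_0$. It follows from continuity for $|y|\le\ell_0$ and from monotonicity for $y>\ell_0$. Consequently,
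$$M_0(z+b/z)\ge\{1-o(1)\}\int_{-\ell_0}^{\ell_0}\varphi_0'(x)e^{-x}\Pi_z(b+x)\,dx.$$
Integrating over $|b|\le\ell+\ell_0$ gives, simultaneously for all such $z$,
$$\frac1{2\ell}\int_{-\ell}^\ell\Pi_z(a)\,da\le\frac{1+o(1)}{1-\eta}\Big\{(1+\eta)\Big(1+\frac{\ell_0}\ell\Big)+\frac{\Xi_\eta}\ell\Big\}.$$
By Lemma 3, we can fix $\ell$ so large that, for all large $n$, the right side is at most $(1+2\eta)/(1-\eta)$ with probability at least $1-\eta$.

Apply Lemma 4 with this $\ell$, on a grid of $O(L)$ points in $[z_1,\sqrt{2\beta L}]$ along which $\nu$ changes by factors of at most $1+\eta$. With probability at least $1-\eta-o(1)$, monotonicity of $U$ gives
$$\sup_{z_1\le z\le\sqrt{2\beta L}}\frac{U(z)}{\nu(z)}\le(1+\eta)\Big\{\frac{(1+\eta)(1+2\eta)}{1-\eta}+\eta\Big\}.$$
Since $\eta$ is arbitrary, (5) completes the proof. ∎

### A.5 Proof of Corollary 1

The first identity in (7) also holds for the non-null coordinates and their negatives. Chernoff's inequality then gives $\max_{j\le p}|S_j|\le1.5\sqrt L$ with probability tending to one. By Lemma 1, $R(\sqrt{2L})\ge s_p$ with probability tending to one.

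On this event $z_\alpha\le z_p$, where $2p\bar\Phi(z_p)=\alpha s_p$. This threshold satisfies
$$\frac{z_p^2}{2L}\le1-\frac{\log s_p}L+o(1).$$
Continuity of $\bar\Phi$ and monotonicity of $R$ imply $2p\bar\Phi(z_\alpha)=\alpha R(z_\alpha)$. Hence
$$\mathrm{FDP}(z_\alpha)=\alpha\frac{p_0}p\cdot\frac{V(z_\alpha)}{2p_0\bar\Phi(z_\alpha)}.$$
Parts (a) and (b) follow from Theorems 3 and 1, respectively.

In the setting of (c), part (a) gives $R(z_\alpha)\le s_p+\{\alpha+o_{\mathbb P}(1)\}R(z_\alpha)$. Thus $s_p\le R(z_\alpha)\le2s_p/(1-\alpha)$ with probability tending to one. On this event $z_\alpha\ge z'$, where $2p\bar\Phi(z')=2s_p/(1-\alpha)$. Since $z'^2/(2L)\to\beta$, Theorem 2(a) yields $V(z_\alpha)\le V(z')=o_{\mathbb P}(s_p)$. ∎

## B Additional proofs

### B.1 Proof of Proposition 1

Put $q=1+\theta$ and $w_+=\sum_jw_j$. The function $x^q-(q\theta/2)w_+^{\theta-1}x^2$ is convex on $[0,w_+]$. The eigenvalues of $\mathbf D_w^{1/2}\mathbf Q\mathbf D_w^{1/2}$ lie in this interval and majorize its diagonal. Summing the function over the eigenvalues and over the diagonal proves (3).

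*An integral representation.* Write $Q_{jk}=\mathbf v_j^{\mathrm T}\mathbf v_k$ with unit vectors $\mathbf v_j$, and let $\mathbf S=\sum_jw_j\mathbf v_j\mathbf v_j^{\mathrm T}$. By scaling, there is $c_\theta>0$ such that
$$x^q=c_\theta\int_0^\infty\{x/s-\log(1+x/s)\}s^\theta ds.\tag{16}$$
Since $\mathrm{tr}\,\mathbf S=w_+$, we have $\Psi=c_\theta\int_0^\infty\Psi_s\,s^\theta ds$, where
$$\Psi_s(\mathbf w)=\sum_j\log(1+w_j/s)-\log\det(\mathbf I+\mathbf S/s).$$
Define matrices $\mathbf P$, $\mathbf A$ and $\boldsymbol\Delta$ by
$$P_{jk}=\sqrt{w_jw_k}\,\mathbf v_j^{\mathrm T}(s\mathbf I+\mathbf S)^{-1}\mathbf v_k,\qquad \mathbf A=\mathrm{diag}\Big(\frac{w_j}{s+w_j}\Big),\qquad \boldsymbol\Delta=\mathbf A-\mathbf P.$$
Both $\mathbf P$ and $\mathbf A$ lie between $\mathbf 0$ and $\mathbf I$, so $\|\boldsymbol\Delta\|\le1$. Differentiating (16) once and twice gives
$$c_\theta\int_0^\infty\mathrm{tr}(\boldsymbol\Delta)\,s^\theta ds=q\Psi,\qquad c_\theta\int_0^\infty\mathrm{tr}(\mathbf P^2-\mathbf A^2)\,s^\theta ds=q\theta\Psi.\tag{17}$$

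*The diagonal of $\boldsymbol\Delta$.* Let $\mathbf S_j=\mathbf S-w_j\mathbf v_j\mathbf v_j^{\mathrm T}$ and $g_j=\mathbf v_j^{\mathrm T}(s\mathbf I+\mathbf S_j)^{-1}\mathbf v_j\le1/s$. The Sherman–Morrison formula gives
$$P_{jj}=\frac{w_jg_j}{1+w_jg_j},\qquad \Delta_{jj}=A_{jj}\frac{1-sg_j}{1+w_jg_j}\ge0.\tag{18}$$
As $w_j\partial_j\Psi_s=\Delta_{jj}$, the function $\Psi$ is nondecreasing.

By the Cauchy–Schwarz inequality, $\mathbf v_j^{\mathrm T}\mathbf S_j(s\mathbf I+\mathbf S_j)^{-2}\mathbf v_j\le g_j-sg_j^2$. Therefore
$$\sum_{k\ne j}P_{jk}^2=\frac{w_j\mathbf v_j^{\mathrm T}\mathbf S_j(s\mathbf I+\mathbf S_j)^{-2}\mathbf v_j}{(1+w_jg_j)^2}\le P_{jj}\frac{1-sg_j}{1+w_jg_j}\le\Delta_{jj},$$
and so $(\boldsymbol\Delta^2)_{jj}\le2\Delta_{jj}$.

Suppose every weight changes by a factor in $[C_0^{-1},C_0]$. The new $\mathbf S_j$ lies between $C_0^{-1}\mathbf S_j$ and $C_0\mathbf S_j$ in the positive semidefinite order. Inversion reverses this order, so $g_j$ and $1-sg_j$ each change by a factor in $[C_0^{-1},C_0]$. By (18), $\Delta_{jj}$ grows by a factor of at most $C_0^4$.

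*Taylor expansion.* Consider the path $w_j(t)=w_j\{1+t(\xi_j-1)\}$ for $t\in[0,1]$. Put $y_j=(\xi_j-1)/\{1+t(\xi_j-1)\}$ and $\mathbf Y=\mathrm{diag}(y_j)$. With the matrices evaluated at $\mathbf w(t)$,
$$\frac{d^k}{dt^k}\Psi_s(\mathbf w(t))=(-1)^k(k-1)!\,\{\mathrm{tr}(\mathbf P\mathbf Y)^k-\mathrm{tr}(\mathbf A\mathbf Y)^k\}.$$
At $t=0$ the first derivative has mean zero. The second has mean
$$\sum_{j\ne k}P_{jk}^2\,\mathrm{cov}(\xi_j,\xi_k)-\sum_j(A_{jj}^2-P_{jj}^2)\,\mathrm{var}(\xi_j)\le\gamma\,\mathrm{tr}(\mathbf P^2-\mathbf A^2).$$
Substituting $\mathbf P=\mathbf A-\boldsymbol\Delta$ bounds the absolute value of the third derivative by
$$6\sum_j\Delta_{jj}|y_j|^3+6\sum_{j,k}\Delta_{jk}^2y_j^2|y_k|+2|\mathrm{tr}(\boldsymbol\Delta\mathbf Y)^3|.$$
By Young's inequality, the double sum is at most $\sum_j(\boldsymbol\Delta^2)_{jj}|y_j|^3$.

For the last term we use the inequality of Lieb and Thirring (1976): for positive semidefinite $\mathbf E$ and $\mathbf F$, $\mathrm{tr}(\mathbf E^{1/2}\mathbf F\mathbf E^{1/2})^3\le\mathrm{tr}(\mathbf E^3\mathbf F^3)$. With Hölder's inequality for the Schatten norm $\|\cdot\|_{S_6}$, it gives
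$$|\mathrm{tr}(\boldsymbol\Delta\mathbf Y)^3|\le\big\||\boldsymbol\Delta|^{1/2}|\mathbf Y|^{1/2}\big\|_{S_6}^6\le\mathrm{tr}(|\boldsymbol\Delta|^3|\mathbf Y|^3)\le\sum_j(\boldsymbol\Delta^2)_{jj}|y_j|^3,$$
where $|\cdot|$ denotes the matrix absolute value.

The third derivative is thus at most $C\sum_j\Delta_{jj}|\xi_j-1|^3$ in absolute value, with $\Delta_{jj}$ now evaluated at the nonrandom point $\mathbf w$. Hence
$$\mathbb E\Psi_s(\mathbf w\circ\boldsymbol\xi)\le\Psi_s(\mathbf w)+\frac\gamma2\mathrm{tr}(\mathbf P^2-\mathbf A^2)+C\max_j\mathbb E|\xi_j-1|^3\,\mathrm{tr}\,\boldsymbol\Delta.$$
Integrating and using (17) proves (4). ∎

### B.2 Proof of Lemma 1

Let $X_{ij}^0=X_{ij}-\mu_j$ and $\tilde\varepsilon_{ij}=\psi_{\tau_j}(X_{ij}^0)-\psi_{\tau_j}(\mathbf b_j^{\mathrm T}\mathbf f_i)$. Let $Y_{ij}$ be $\tilde\varepsilon_{ij}$ centered and scaled to unit variance.

Assumption 1 gives $\|\mathbf b_j\|_2\le C$, $\tau_j\asymp\omega$, and bounded fourth moments for $X_{ij}^0$ and $\mathbf b_j^{\mathrm T}\mathbf f_i$. We have $|\tilde\varepsilon_{ij}|\le\min(2\tau_j,|\varepsilon_{ij}|)$ and
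$$|\tilde\varepsilon_{ij}-\varepsilon_{ij}|\le|X_{ij}^0|I(|X_{ij}^0|>\tau_j)+|\mathbf b_j^{\mathrm T}\mathbf f_i|I(|\mathbf b_j^{\mathrm T}\mathbf f_i|>\tau_j).$$
The right side has mean $O(\omega^{-3})$ and second moment $O(\omega^{-2})$. This proves the stated properties of $Y_{ij}$.

By Bernstein's inequality, sub-Gaussian tails and a union bound, the following hold for all $j$ with probability tending to one:
$$\Big|\frac1n\sum_i\psi_{\tau_j}(X_{ij}^0)\Big|\le\frac C\omega,\qquad \#\{i:|X_{ij}^0|>\tau_j/2\}\le\frac{Cn}{\omega^2},\qquad |S_j|+\max_i|\mathbf b_j^{\mathrm T}\mathbf f_i|\le C\sqrt{\log(np)}.$$
On this event, the nonincreasing function $u\mapsto n^{-1}\sum_i\psi_{\tau_j}(X_{ij}^0-u)$ has slope in $[-1,-1+C\omega^{-2}]$ for $|u|\le\tau_j/2$. Its root therefore satisfies
$$\hat\mu_j-\mu_j=n^{-1}\sum_i\psi_{\tau_j}(X_{ij}^0)+O(\omega^{-3}).$$
For large $n$, no $\mathbf b_j^{\mathrm T}\mathbf f_i$ is truncated on this event. The error in the lemma is then
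$$O\big(\sqrt n\,\omega^{-3}+\sqrt{\log(np)}/\omega\big)=O\big(\log(np)/\sqrt n\big)=o(L^{-1/2}).\qquad∎$$

### B.3 Proof of Lemma 2

Every profile satisfies $\varphi(x+u)\le e^{C|u|}\varphi(x)$.

(a) For fixed $x$,
$$\mathbb E\varphi(x+\zeta_{ij})=\varphi(x)+\frac{\lambda^2}{2n}\varphi''(x)+O(\lambda^3n^{-3/2})\varphi(x).$$
The same expansion holds for an $N(0,\lambda^2/n)$ increment. Replacing one increment by a Gaussian one therefore multiplies the expectation by $1+O(\lambda^3n^{-3/2})$. Performing $n$ replacements proves the first claim. The second follows from (8) for $z\ge1$ and is immediate for $|z|\le1$.

For (b) and (c), fix an index set $J$ and let
$$F(\mathbf x)=\varphi(x_j)\,h\Big\{\nu(z)^{-1}\sum_{l\in J}\varphi(x_l)\Big\},\qquad \pi_l=\frac{\varphi(x_l)}{\sum_{k\in J}\varphi(x_k)}.$$
If $\|\boldsymbol\zeta\|_\infty\le C$, the chain rule and Jensen's inequality give, for $1\le k\le3$ and $t\in[0,1]$,
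$$\Big|\frac{d^k}{dt^k}F(\mathbf x+t\boldsymbol\zeta)\Big|\le C\varphi(x_j)\Big(|\zeta_j|^k+\sum_{l\in J}\pi_l|\zeta_l|^k\Big).\tag{19}$$
The case $k=1$ also holds with $\sum_lr_{jl}\partial_lF$ in place of $F$.

We expand around the vector $\mathbf x^{(i)}$ from which the $i$th increment has been removed. The weights $\pi_l$ are then independent of that increment, and $\mathbb E\varphi(x_j^{(i)})\le C\mathbb E\varphi(x_j)$.

(b) Take $J=\{l:l\not\sim j\}$. Replace $\zeta_{1j},\dots,\zeta_{nj}$ one at a time by independent copies, leaving the other coordinates unchanged. In each replacement, the only first or second moments that change are $\mathbb E\zeta_{ij}\zeta_{il}$ for $l\in J$. Each changes by at most $\lambda^2\delta/n$, and $\sum_{l\in J}|\partial_j\partial_lF|\le C\varphi(x_j)$. By (6) and (19),
$$\big|\mathbb E\{W_jh(M-D_j)\}-\mathbb EW_j\,\mathbb Eh(M-D_j)\big|\le C(\lambda^2\delta+\lambda^3/\sqrt n)\,\mathbb EW_j.$$
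The sum of these errors over $j$ is $o(1/L)$. Finally, $|\mathbb Eh(M-D_j)-\mathbb Eh(M)|\le C\mathbb ED_j$, and part (a) gives $\sum_j\mathbb EW_j\,\mathbb ED_j\le p^{-\kappa_1+o(1)}$.

(c) Take $J=\{1,\dots,d\}$. By (19) with $k=2$,
$$\mathbb E\{\zeta_{ij}F(\mathbf x)\}=\frac{\lambda^2}n\sum_lr_{jl}\,\mathbb E\partial_lF(\mathbf x^{(i)})+O(\lambda^3n^{-3/2})\,\mathbb E\varphi(x_j).$$
Replacing $\mathbf x^{(i)}$ by $\mathbf x$ costs an error of the same order. Sum over $i$ and $j$, and divide by $\lambda^2\nu(z)$. The total error is $O(\lambda/\sqrt n)=o(1/L)$. ∎

### B.4 Proof of Lemma 3

Use the profile $\varphi_0$, let $z\in\mathcal I$, and write $M=M_0(z)$. Since $S_j/z=1+x_j/z^2$ and $-\nu'(z)/\nu(z)=z+O(1/z)$,
$$z^{-1}\partial_zW_j=S_jW_j/z-W_j'+O(1/L)(1+|x_j|)W_j.$$
Lemma 2(a), applied to the profile $e^x/\cosh(x/4)$, gives $\sum_j\mathbb E(1+|x_j|)W_j\le C$.

Let $f(x)=-4\sqrt{1+x}$, whose derivative is regular. By Lemma 2(c),
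$$z^{-1}\frac d{dz}\mathbb Ef(M)=\mathbb E\Big\{(1+M)^{-3/2}\sum_{j,k}r_{jk}W_jW_k'\Big\}+O(1/L).$$
Because $W_k/2\le W_k'\le3W_k/2$, the double sum is at least
$$\frac{\kappa_1}{16}H-\frac32(H'+\delta M^2).$$
By (10) and $\mathbb E\sqrt M\le C$, the negative terms contribute $o(1/L)$. Also $|\mathbb Ef(M)|\le C$ and $\int_{\mathcal I}z\,dz\le2L$. Integration therefore yields
$$\int_{\mathcal I}\mathbb E\{H(1+M)^{-3/2}\}\,z\,dz\le C.\tag{20}$$

Choose a smooth $h$ that vanishes on $[0,1]$, is positive on $(1,\infty)$, and equals $x^{-1/2}$ on $[2,\infty)$. This function is regular, and
$$h(M)-h(M-D_j)\le CD_j(1+M)^{-3/2}.$$
Indeed, if $D_j\le M/2$ we use the mean value theorem, and otherwise we use $h(M)\le CM(1+M)^{-3/2}$.

Lemma 2(a) and (8) give $\mathbb EM\le1+O(1/L)$. Hence Lemma 2(b) and (10) imply
$$\mathbb E\{(M-1)h(M)\}\le C\,\mathbb E\{H(1+M)^{-3/2}\}+O(1/L).$$
Combining this with (20), and noting that $(x-1)h(x)\ge0$,
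$$\int_{\mathcal I}(M-1)h(M)\,z\,dz=O_{\mathbb P}(1).\tag{21}$$

Suppose $U(z_0)/\nu(z_0)\ge A$ for some $z_0\in[z_1,2\sqrt L]$. Then $M_0(z)\ge\varphi_0(0)e^{-2}A$ throughout $[z_0-1/z_0,z_0]$. Since $(x-1)h(x)\to\infty$, (21) shows that the supremum of $U/\nu$ over $[z_1,2\sqrt L]$ is $O_{\mathbb P}(1)$.

The range $[0,z_1]$ is covered by (12), and $U/\nu\le2$ for $z\le0$. By (7), $U(2\sqrt L)=0$ with probability tending to one. This proves the first assertion.

Finally, $M_0(z)=\nu(z)^{-1}\int\varphi_0'(x)U(z+x/z)\,dx$, so (8) gives $\sup_{\mathcal I}M_0\le C\sup(U/\nu)=O_{\mathbb P}(1)$. The second assertion now follows from (21) and the bound $(x-1-\eta)_+\le C_\eta\sqrt x\,(x-1)h(x)$. ∎

### B.5 Proof of Lemma 4

*Step 1: a test function.* Choose $\eta'\in(0,1)$ small and $\sigma_0$ large, so that
$$(1+\eta)e^{-\eta'}(1-\eta'/\ell)e^{-\ell^2/(2\sigma_0^2)}\ge1.$$
Let $\iota$ be a smooth distribution function of a law supported on $[-\eta',0]$, and put
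$$\chi(x)=\iota(x)-\frac{1+\eta}{2\ell}\int_{-\ell}^\ell e^a\iota(x-a-\eta')\,da.$$
The function $\chi$ and its derivatives are bounded. Since $\iota(x)\ge I(x\ge0)$ and $\iota(x-a-\eta')\le I(x\ge a)$, it suffices to prove that
$$\nu(z)^{-1}\sum_j\chi(x_j)\le\eta\quad\text{for all }z\in\mathcal Z.\tag{22}$$

Let $G$ be normal with arbitrary mean and variance $\sigma^2\ge\sigma_0^2$. The logarithm of $e^a\mathbb P(G\ge a)$ has second derivative at least $-\sigma^{-2}$ in $a$. Hence
$$\tfrac12\{e^a\mathbb P(G\ge a)+e^{-a}\mathbb P(G\ge-a)\}\ge e^{-a^2/(2\sigma^2)}\mathbb P(G\ge0).$$
As $\iota$ is a mixture of shifted indicators, the same inequality holds with $\mathbb E\iota(G-a)$ in place of $\mathbb P(G\ge a)$. Shift the integral in $\chi$ by $\eta'$ and restrict it to $[-\ell+\eta',\ell-\eta']$. Our choice of constants then gives
$$\mathbb E\chi(G)\le0.\tag{23}$$

*Step 2: conditioning on most of the sample.* Fix $\kappa\in(\kappa_0,1)$ and a constant $s$ with $s\kappa_1(1-\kappa)/2\ge\sigma_0^2$. Let $n_2=\lceil sn/L\rceil$ and $n_1=n-n_2$. Write
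$$x_j=y_j+G_j,\qquad G_j=zn^{-1/2}\sum_{i>n_1}Y_{ij}.$$
The common variance $v=z^2n_2/n$ of the $G_j$ lies in $[s\kappa_1,3s]$.

The proof of Lemma 3 uses only the properties of the $\mathbf Y_i$, so it applies to the first $n_1$ observations. Also $\bar\Phi(z-u/z)\le e^{2u}\bar\Phi(z)$ for $u\ge0$. For a large constant $A$, the event
$$\#\{j:y_j\ge-u\}\le A\nu(z)e^{2u}\quad\text{for all }u\ge0,\ z\in\mathcal Z\tag{24}$$
therefore has limiting probability as close to one as desired. Condition on first $n_1$ observations that satisfy (24). It remains to show that (22) fails at any given $z$ with probability $o(1/L)$, uniformly. Write $\nu=\nu(z)$.

*Step 3: discarding distant coordinates.* Let $J=\{j:y_j\ge-(\log L)/20\}$. Then $|J|\le\Lambda\nu$, where $\Lambda=AL^{1/10}$. We have $\chi(x)\le Ce^{42x}$. Also $\mathbb Ee^{42G_j}\le C$, since $G_j$ has bounded variance and bounded increments. By (24),
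$$\mathbb E\Big\{\nu^{-1}\sum_{j\notin J}\chi(x_j)_+\Big\}\le C\nu^{-1}\sum_{j\notin J}e^{42y_j}\le CAL^{-2}.$$
These coordinates thus contribute more than $\eta/2$ with probability $O(L^{-2})$.

*Step 4: Gaussian replacement.* Put $F(\mathbf G)=\nu^{-1}\sum_{j\in J}\chi(y_j+G_j)$. Choose a smooth $\Theta$ with $I(x\ge\eta/2)\le\Theta(x)\le I(x\ge\eta/4)$. The third derivative of $\Theta(F)$ in a direction $\boldsymbol\zeta$ is bounded by
$$C(1+\Lambda)^3|J|^{-1}\sum_{j\in J}|\zeta_j|^3.$$
Replace the $n_2$ increments of $\mathbf G$ by Gaussian vectors with the same covariance. This changes $\mathbb E\Theta(F)$ by at most
$$C(1+\Lambda)^3n_2z^3n^{-3/2}=O(L^{4/5}n^{-1/2})=o(1/L).$$
It now suffices to show that $\mathbb P\{F(\mathbf G)\ge\eta/4\}=o(1/L)$ for $\mathbf G\sim N(0,v\mathbf R_J)$, where $\mathbf R_J$ is the restriction of $\mathbf R$ to $J$.

*Step 5: the Gaussian bound.* Write $\mathbf R_J=\mathbf R'+\mathbf R''$, where $\mathbf R'$ is the spectral part with eigenvalues above $\nu L^{-1/2}$. Its rank is at most $\Lambda L^{1/2}=o(L)$. Split $\mathbf G=\mathbf G'+\mathbf G''$ into the corresponding independent parts.

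The function $F$ has Euclidean Lipschitz constant at most $C\sqrt{\Lambda/\nu}$, and $\|\mathbf R''\|\le\nu L^{-1/2}$. Gaussian concentration gives
$$\mathbb P\{F-\mathbb E(F\mid\mathbf G')>\eta/8\}\le\exp(-cL^{1/2}/\Lambda)=o(1/L).$$
By (23) and the choice of $s$, each coordinate with $R''_{jj}\ge(1-\kappa)/2$ makes a nonpositive contribution to $\mathbb E(F\mid\mathbf G')$. Call the other coordinates exceptional. They satisfy $R'_{jj}>(1+\kappa)/2$.

To count them, write $R'_{jk}=\mathbf h_j^{\mathrm T}\mathbf h_k$, with the $\mathbf h_j$ in a unit ball of dimension $o(L)$. Partition this ball into $p^{o(1)}$ cells of squared diameter at most $(1-\kappa)/2$. Two exceptional coordinates in one cell have $R'_{jk}\ge(1+3\kappa)/4$. Since $r_{jk}\le\kappa$, they have $R''_{jk}\le-(1-\kappa)/4$.

The matrix $\mathbf R''$ is positive semidefinite with diagonal at most one. A cell therefore contains at most $1+4/(1-\kappa)$ exceptional coordinates, and there are $p^{o(1)}$ of them in all. As $\nu\ge p^{1-\beta-o(1)}$, we conclude that $\mathbb E(F\mid\mathbf G')\le Cp^{o(1)}/\nu=o(1)$.

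A union bound over $\mathcal Z$, followed by letting $A\to\infty$, proves (22) with probability tending to one. ∎
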